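# Estimating similarity with FracMinHash-style sketches without enumerating the *k*-mers

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation** A FracMinHash sketch is built by hashing every *k*-mer of a sample and discarding nearly all of them. This is infeasible for implicitly described sets, such as the *k*-mers spelled by a pangenome graph, whose number can be exponential in *k*.

**Theoretical contributions** We show that approximate counting can replace enumeration. Suppose one can approximately count the members of a set that begin with a given prefix. For a fixed alphabet and a fixed error ε, an expected $k^{O(\sqrt{\log k})}$ such counts suffice to build a sketch of expected size $O(\varepsilon^{-2})$. Two sketches built separately estimate the cosine, Jaccard and Bray–Curtis measures with expected additive error $O(\varepsilon)$. For general ε the cost is quasi-polynomial in $k/\varepsilon$.

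**Algorithmic contributions** The result applies to every sequence graph and nondeterministic automaton, at an extra cost factor polynomial in its size. For deterministic automata and fixed ε, the time is polynomial. The construction also gives coordinated sampling from distributions specified by next-symbol probabilities, and a polynomial-time form of "spherical cube" rounding with an inverse-polynomial additive error. All results assume a shared ideal hash function and exact real arithmetic.

**Keywords** Sketching, FracMinHash, Coordinated sampling, Pangenome graph, Approximate counting, Theory

## Introduction

Large sequence collections are routinely compared through small sketches of their *k*-mer sets. MinHash [1] and FracMinHash [2] work because their samples are *coordinated*: a *k*-mer shared by two sets tends to be selected from both, although the sets are processed separately. Hera and Koslicki [3] determined scale factors at which FracMinHash estimates cosine similarity and related measures. They also found sketch construction to be a bottleneck, and accelerated it by placing the hash filter inside a *k*-mer counter. Their program still visits every *k*-mer.

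In this paper, we ask whether the visit is necessary. The question is sharpest for pangenome graphs, where a window crossing $r$ independent variants spells $2^r$ different *k*-mers. Graph indexes prune complex regions for this reason [4].

Earlier methods avoid enumeration for special families: intervals [5], polygons [6], and DNF formulas or affine spaces [7]. They solve for the elements that pass an algebraic hash. Tensor-structured random projections [8] can estimate cosine similarity for deterministic automata. However, they return no *k*-mers, and on a general graph they count a *k*-mer once for each walk spelling it. The approximation scheme of Arenas et al. [9] counts distinct *k*-mers in any graph. It can compare two graphs through their product, but needs both graphs for every comparison.

Approximate counting is classically sufficient for sampling from one set [10]. Coordination is the difficulty. Generic coordinated sampling [11, 12] takes time exponential in $k$, and there are cryptographic obstacles when only a sampling circuit is given [13]. Coupling one symbol at a time, as in [14], is fast but accumulates errors. For $k$ fair bits versus $k$ bits of bias $1/(2\sqrt k)$, it produces equal words with probability at most $e^{-\sqrt k/2}$, although the two distributions have constant overlap.

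We prove that approximate counting gives coordinated sampling in quasi-polynomial time. The resulting sketches need the same scale factor as in [3], up to a constant. We know of no earlier quasi-polynomial construction for sequence graphs. As a by-product, we obtain the rounding guarantee of Kindler et al. [15] in polynomial time, up to a constant factor and a small additive error. Hopkins et al. [16] identified the lack of such an efficient scheme as an obstacle in replicable statistics.

Several ingredients are borrowed. Sampling from shared Poisson processes appears in [17, 18]. Controlling Hellinger distance before a single coupling step comes from [15, 19]. Noise on dyadic intervals is the binary tree mechanism of differential privacy [20, 21], and our change of measure is the size-biasing used for branching processes [22]. The new step is a soft thinning rule that increases squared Hellinger distance by only a small factor for each *level* of the dyadic tree.

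## Preliminaries

Sets are nonempty subsets of $\Sigma^k$. By padding with a fixed symbol, we assume that $k\ge2$ is a power of two. We write $\ell=1+\log_2k$.

**Model** All runs share a hash function that returns an independent exponential random variable of mean one for each key. Inputs are fixed independently of it. Real arithmetic, including elementary functions, has unit cost. Sketches to be compared use the same parameters.

**Prefix counters** A counter of accuracy $\zeta$ for $A$ is a fixed function that maps each prefix to the number of its completions in $A$, up to a factor $e^{\pm\zeta}$.

**Sources** A source is a distribution $P$ on $\Sigma^k$ with an oracle for the next-symbol probabilities $P(\cdot\mid x_{<i})$. It has *width* $m$ if we are also given a deterministic automaton, with at most $m$ states per position, whose state determines those probabilities. Product distributions have width one.

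**Distances** The affinity of two distributions is $\rho(P,Q)=\int\sqrt{PQ}$, and their Hellinger distance is $H=\sqrt{1-\rho}$. Total variation distance satisfies $\mathrm{TV}\le\sqrt2H$. For uniform distributions on $A$ and $B$, the affinity is the cosine similarity $|A\cap B|/\sqrt{|A||B|}$.

**Poisson processes** The sum of a function $f\ge0$ over a Poisson process has mean $\int f$ and variance $\int f^2$, integrated against the intensity [23]. If $E_1,E_2,\dots$ are independent unit exponentials, their partial sums form a unit-rate process. The points $-\ln(E_1+\dots+E_j)$ list a process of intensity $e^{-z}dz$ in decreasing order. A Poisson variable $X$ of mean $M$ satisfies $\Pr[|X-M|\ge tM]\le2e^{-t^2M/3}$ for $0<t\le1$.

**Difference from ordinary FracMinHash** FracMinHash with scale factor $s$ accepts each *k*-mer with probability $s$, based on its hash value alone. With an ideal hash, finding even one accepted *k*-mer takes $\Omega(1/s)$ evaluations. Our acceptance rule therefore also depends on the set being sketched.

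## Theoretical Results

We state the results here and prove them in Methods.

### Sketching a set from its prefix counts

For $0<\varepsilon\le1/2$, let

$$\Gamma=|\Sigma|\exp\Big(O\big(\log k\cdot\log^{3/2}(1/\varepsilon)\cdot\log^{1/2}(k/\varepsilon)\big)\Big).$$

For a fixed alphabet and fixed ε, this is $k^{O(\sqrt{\log k})}$.

**Theorem 1** *There is an algorithm that takes a scale factor $s>0$ and a counter of accuracy $\varepsilon^2/(240k)$ for $A$. It returns a number $\nu_A\in(1\pm\varepsilon^2)|A|$ and a set $F_s(A)$ of tagged k-mers of $A$, with the following properties.*

1. *$\mathbb E|F_s(A)|\le s\nu_A$, and the sketch at any smaller scale factor can be extracted from $F_s(A)$.*
2. *The expected number of counter calls and operations is at most $\Gamma$, plus $O(k)$ operations per entry returned.*
3. *For every pair $A,B$ there is a random variable $I$ with*
$$\mathbb E\big|I-|A\cap B|\big|\le\varepsilon\sqrt{|A||B|}$$
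*such that, for each $s$, the count $X_s=|F_s(A)\cap F_{2s}(B)|$ is conditionally Poisson with mean $sI$.*

*For sets accepted by deterministic automata with $m$ states, a second version of the algorithm has the same properties with $\Gamma$ replaced by $m|\Sigma|k^{O(\log^2(1/\varepsilon))}$. Both sets must use the same version.*

For ordinary FracMinHash, comparing scale $s$ against scale $2s$ would not change the intersection. Here the extra margin absorbs the dependence of the acceptance rule on the set.

### Recommended scale factors

**Corollary 2**

*(a) Store each set $A$ at scale factor $2/(\varepsilon^2\nu_A)$, which gives at most $2/\varepsilon^2$ entries in expectation. Compare at $s=1/(\varepsilon^2\max\{\nu_A,\nu_B\})$. Then*

$$\mathbb E\big|X_s/s-|A\cap B|\big|\le3\varepsilon\sqrt{|A||B|}.$$

*Hence the cosine, Jaccard, Sørensen and Bray–Curtis measures are estimated with expected additive error $O(\varepsilon)$.*

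*(b) Suppose the cosine similarity is at least $c>0$. Let $\varepsilon_0,\beta\in(0,1)$ and take $\varepsilon=\varepsilon_0\beta c/8$. Then $X_s/s\in(1\pm\varepsilon_0)|A\cap B|$ with probability at least $1-\beta$ whenever*

$$s\ge\frac{16\ln(4/\beta)}{\varepsilon_0^2|A\cap B|}.$$

The condition in (b) has the same form as Equation 6 of [3].

### Sketching sequence graphs

The *k*-mer set of an edge-labelled directed graph consists of the words spelled by its walks of length $k$. Start and end vertices may be restricted, so nondeterministic automata are included. We do not identify reverse complements.

**Corollary 3** *Let $0<\beta\le1/2$. The k-mer set of a graph of size $m$ can be sketched in expected time $\mathrm{poly}(m)\,\Gamma\log(1/\beta)$, plus $O(k)$ per entry. With probability at least $1-\beta$, the output equals that of Theorem 1 run with a valid counter.*

The sketch size in Corollary 2(a) does not depend on the graph, and a comparison needs neither graph.

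### Coordinated sampling from distributions

**Theorem 4** *Let $\sigma\ge1$, $0<\delta\le1/2$, and $\eta=(1+\sigma^{-2})^\ell-1$. There is an algorithm that, given a source $P$, outputs a word $X_P$ in its support whose law is within total variation $\delta$ of $P$. For any two sources,*

$$\Pr[X_P\ne X_Q]\le2\,\mathrm{TV}(P,Q)+\sqrt{8\eta}\,H(P,Q)+\delta .$$

*With $\tau=\Theta(\log(k/\delta))$, its expected cost is $|\Sigma|\exp(O(\sigma\sqrt{\ell\tau}+\tau))$. A second version, for sources of width $m$, has expected cost $m|\Sigma|\exp(O(\sigma\sqrt\tau+\tau))$.*

**Table 1** Three cases of Theorem 4, for a fixed alphabet and $\delta=1/\mathrm{poly}(k)$

| Sources | $\sigma$ | Disagreement probability | Expected cost |
|---|---|---|---|
| Arbitrary | constant | $O(k^{1/\sigma^2})H+\delta$ | $\mathrm{poly}(k)$ |
| Arbitrary | $\sqrt\ell$ | $7H+\delta$ | $k^{O(\sqrt{\log k})}$ |
| Width $m$ | $\sqrt\ell$ | $7H+\delta$ | $m\,\mathrm{poly}(k)$ |

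**Corollary 5** *For $0<\delta\le1/2$ there is a random map $R:\mathbb R^k\to\mathbb Z^k$, computable in expected time $\mathrm{poly}(k/\delta)$, such that for all $y,y'$,*

$$\|R(y)-y\|_\infty<1\qquad\text{and}\qquad\Pr[R(y)\ne R(y')]\le8\|y-y'\|_2+\delta .$$

## Methods

### Construction of the sketch

The algorithm grows a weighted population of prefixes and repeatedly thins it. Under a hard acceptance threshold, a discrepancy $d$ between two log-weights costs about $|d|$. We use a Gaussian window instead, under which it costs about $d^2/\sigma^2$ in squared Hellinger distance.

Fix $\sigma\ge1$ and $0<\delta\le1/2$. Let $\gamma\le1$ be the density of $N(0,\sigma^2)$.

**Blocks and labels** A *block* is a dyadic interval of positions. There are $n=2k-1$ blocks, on levels $0,\dots,\ell-1$, with singletons on level 0. List them as $v_1,\dots,v_n$ in post-order: left half, right half, then the block itself. Step $t$ reads the symbol at $v_t$ if that block is a singleton, and then assigns a real *label* $z_{v_t}$.

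Given a source $P$, a labelled word $(x,z)$, and an offset $L$ chosen below, define

$$a_v=\begin{cases}P(x_i\mid x_{<i})&v=\{i\},\\ w_{v'}w_{v''}&v\text{ has halves }v',v'',\end{cases}$$

$$\xi_v=z_v+\ln a_v+L,\qquad w_v=a_ve^{z_v}\gamma(\xi_v)=e^{\xi_v-L}\gamma(\xi_v).\tag{1}$$

Write $x_v$ for the substring on $v$ and $x_{<v}$ for the prefix before it. Unrolling (1) gives

$$w_v=P(x_v\mid x_{<v})\prod_{u\subseteq v}e^{z_u}\gamma(\xi_u).\tag{2}$$

Let $W_t$ be the product of $w_v$ over the maximal blocks among $v_1,\dots,v_t$. There are at most $\ell$ of them. Put $W_0=1$ and $W_P=W_n$. Prefixes of probability zero have weight zero.

Let $\mu$ be counting measure on words times $\prod_ve^{-z_v}dz_v$, and let $\widehat P=W_P\,\mu$. The difference $\xi_v-z_v$ depends only on the symbols read and on labels of proper sub-blocks. Thus (2) shows that $\widehat P$ is a probability measure, and

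$$\text{under }\widehat P,\quad x\sim P\text{ and the }\xi_v\text{ are i.i.d. }N(0,\sigma^2),\text{ independent of }x.\tag{3}$$

Its marginal density after step $t$ is $W_t$.

**Tokens** Each hash key supplies an independent Poisson process of intensity $e^{-z}dz$. A *token* consists of a copy number in $\{1,\dots,N\}$, a word $x$, and positive integers $j_1,\dots,j_n$. Its label at step $t$ is the $j_t$-th largest point of the process with the following key.

- *Prefix version:* the step $t$, the copy number, all symbols read so far, and $j_1,\dots,j_{t-1}$.
- *Block version:* the step $t$, the substring $x_{v_t}$, and the integers $j_i$ of the proper sub-blocks of $v_t$.

A *partial token* is a token restricted to its first $t$ steps. Tokens and their labels do not depend on the source. Applying the Poisson mean formula one step at a time gives, for $f\ge0$,

$$\mathbb E\,\frac1N\sum_{\text{tokens }\omega}f(\omega)=\int f\,d\mu .\tag{4}$$

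The same identity holds for partial tokens and, in the block version, for labelled substrings.

**Truncation** Set

$$\tau=\ln(5n/\delta),\quad T=\sigma\sqrt{2\tau},\quad\kappa=\frac{\delta^2}{2n},\quad\Lambda=\sigma\sqrt{2\ell\tau}+\ell\sigma+\ell+2\tau .$$

In the prefix version, take $L=0$ and $N=\lceil e^\Lambda/\kappa\rceil$. In the block version, take $L=T+\ln(1/\kappa)$ and $N=1$.

A partial token or labelled word is *typical* for $P$ if $|\xi_v|\le T$ at every step so far. In the prefix version we also require $|\ln W_t|\le\Lambda$ at every step so far. Define $u_P(\omega)=W_P(\omega)/N$ for typical tokens and $u_P(\omega)=0$ otherwise.

**Output** Using fresh keys, attach to each token a unit-rate Poisson process $y_1(\omega)<y_2(\omega)<\cdots$.

For Theorem 4, output the word of the token minimizing $y_1(\omega)/u_P(\omega)$. If $u_P$ is identically zero, output any word in the support of $P$.

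For Theorem 1, let $\nu_A$ be the counter's answer on the empty prefix. Let $P$ choose each next symbol in proportion to the counter's answer for the extended prefix. Output

$$F_s(A)=\{(\omega,j):y_j(\omega)\le s\nu_Au_P(\omega)\},\tag{5}$$

storing with each entry the smallest $s$ at which it appears.

### Proofs of theorems

The first lemma shows that the population is accurate and can be computed quickly.

**Lemma 6** *For every source $P$:*

*(a) A labelled word drawn from $\widehat P$ is typical with probability at least $1-\delta$.*

*(b) For every $f:\Sigma^k\to[0,1]$, we have $\mathbb E\big|\sum_\omega u_P(\omega)f(x(\omega))-\mathbb E_Pf\big|\le2\delta$.*

*(c) The nonzero values of $u_P$ can be listed within the expected costs in Theorem 4, using the prefix version for arbitrary sources and the block version for width $m$.*

*Proof.* (a) By (3), each inequality $|\xi_v|\le T$ fails with probability at most $2e^{-\tau}$. In the prefix version, $\ln W_t$ is a sum of at most $\ell$ terms

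$$\xi_v-\xi_v^2/(2\sigma^2)-\ln(\sigma\sqrt{2\pi}).$$

The linear terms sum to at most $\sigma\sqrt{2\ell\tau}$ in absolute value, except with probability $2e^{-\tau}$. Since $\mathbb Ee^{\xi_v^2/(4\sigma^2)}=\sqrt2$, the quadratic terms sum to at most $\ell+2\tau$, except with probability $e^{-\tau}$. The constants sum to at most $\ell\sigma$. A union bound gives failure probability at most $5ne^{-\tau}=\delta$.

(b) Let $Z_t$ be the sum of $W_t/N$ over typical partial tokens at step $t$. Then $Z_0=1$, and $\mathbb EZ_t\le1$ by (4). Let $Y$ be either the sum in (b), with $t^*=n$, or some $Z_{t^*}$. Reveal the Poisson processes step by step, and let $Y_t$ be the conditional expectation of $Y$ after step $t\le t^*$.

The Poisson mean formula gives $Y_t=N^{-1}\sum W_t\phi_t$, summed over partial tokens. Here $\phi_t\in[0,1]$ is a conditional expectation under $\widehat P$, and it vanishes on atypical partial tokens. In particular, $Y_t\le Z_t$.

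Given the earlier steps, $Y_t$ is a sum over the Poisson points of step $t$. We claim that each point contributes at most $\kappa Z_{t'}$ for some fixed $t'<t$.

- In the prefix version, a point belongs to one partial token. It contributes at most $e^\Lambda/N\le\kappa Z_0$.
- In the block version, let $t'$ be the last step before the sub-blocks of $v_t$ begin. A point fixes the labelled substring on $v_t$, which can follow any partial token at step $t'$. We have $W_t=W_{t'}w_{v_t}$, and typicality implies $w_{v_t}\le e^{T-L}=\kappa$.

The Poisson variance formula therefore bounds the conditional variance of $Y_t$ by $\kappa Z_{t'}Y_{t-1}$. Hence

$$\operatorname{Var}Y\le\kappa\sum_{t\le t^*}\mathbb E[Z_{t'}Z_{t-1}]\le n\kappa\max_{t<t^*}\mathbb EZ_t^2 .$$

Taking $Y=Z_{t^*}$ proves $\mathbb EZ_{t^*}^2\le2$ by induction. The sum in (b) thus has variance at most $2n\kappa=\delta^2$. By (4) and (a), its mean is within $\delta$ of $\mathbb E_Pf$.

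(c) In the prefix version, extend only typical partial tokens. Each has $W_t\ge e^{-\Lambda}$, so by (4) their expected number at any step is at most $Ne^\Lambda$. For each extension, list the Poisson points in decreasing order until $\xi_v<-T$. The expected number listed is $1+a_ve^T\le1+e^{3T}$. The total expected cost is $|\Sigma|e^{O(\Lambda)}$. Since $\ell=O(\tau)$, we have $\Lambda=O(\sigma\sqrt{\ell\tau}+\tau)$.

In the block version, the weights within a block depend on the preceding word only through the automaton's state. For every block and starting state, store the list of typical labelled substrings, with their weights and ending states. Build it from the compatible pairs in the lists for the two halves.

Each stored weight is at least $\theta=e^{-T-L}\gamma(T)$. By (4), the weights $a_v$ of the compatible pairs have expected sum at most one. So the expected number of pairs is at most $\theta^{-2}$, and each requires an expected $1+a_ve^{T+L}$ Poisson points. Singletons are handled in the same way, with symbols in place of pairs. Summing over the $nm$ lists gives the stated cost. □

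The next lemma shows that all the thinning steps on one level together cost a single factor $1+\sigma^{-2}$.

**Lemma 7** *For any sources, $H^2(\widehat P,\widehat Q)\le(1+\sigma^{-2})^\ell H^2(P,Q)$.*

*Proof.* Let $P_j,Q_j$ be the laws of the word together with the labels on levels below $j$. Put $\rho_j=\rho(P_j,Q_j)$. Thus $P_0=P$ and $P_\ell=\widehat P$.

For $j<\ell$, the density of $P_j$ is the product of $a_v^P$ over blocks on level $j$. Each factor is the conditional density of that block's symbols and lower labels, given the earlier blocks. On the common support, put $d_v=\ln(a_v^Q/a_v^P)$.

Given the word and the lower labels, the labels on level $j$ are independent normals of variance $\sigma^2$. Their means under the two sources differ by $d_v$, so their joint affinity is $\exp(-\sum_vd_v^2/(8\sigma^2))$. Therefore

$$\rho_j-\rho_{j+1}\le\frac1{8\sigma^2}\sum_{v\text{ on level }j}\int\sqrt{P_jQ_j}\;d_v^2 .\tag{6}$$

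Number these blocks from left to right. Let $\rho^{(i)}$ be the affinity of the marginals of $P_j,Q_j$ on the first $i$ blocks, with $\rho^{(0)}=1$. The inequality $|t|\le|\sinh t|$ gives

$$\sqrt{pq}\,\ln^2(q/p)\le4(\sqrt p-\sqrt q)^2 .$$

In the $i$-th integral of (6), first integrate out the later blocks. By Cauchy–Schwarz, they contribute a factor of at most one. Next apply the displayed inequality to the conditional densities of block $i$, using $\int(\sqrt p-\sqrt q)^2=2(1-\int\sqrt{pq})$. The integral is then at most $8(\rho^{(i-1)}-\rho^{(i)})$.

These bounds telescope to $8(1-\rho_j)$. Hence $1-\rho_{j+1}\le(1+\sigma^{-2})(1-\rho_j)$, and iterating proves the lemma. □

**Proof of Theorem 4.** Let $\rho(x)$ be the affinity of the two label distributions given the word $x$. By Lemma 7,

$$\sum_x\sqrt{P(x)Q(x)}\,(1-\rho(x))=\rho_0-\rho_\ell\le\eta H^2(P,Q).$$

Couple the words optimally and then the labels. Cauchy–Schwarz gives

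$$\begin{aligned}\mathrm{TV}(\widehat P,\widehat Q)&\le\mathrm{TV}(P,Q)+\sum_x\min\{P(x),Q(x)\}\sqrt{2(1-\rho(x))}\\&\le\mathrm{TV}(P,Q)+\sqrt{2\eta}\,H(P,Q).\end{aligned}$$

Put $\Delta=\sum|u_P-u_Q|$, $Z=\sum u_P$ and $M=\sum\max\{u_P,u_Q\}$. By (4) and Lemma 6,

$$\mathbb E\Delta\le2\,\mathrm{TV}(\widehat P,\widehat Q)+2\delta,\qquad\mathbb E|Z-1|\le2\delta .$$

Condition on the weights. A token $\omega$ in both supports is selected by both runs with probability

$$\left(\sum_{\omega'}\max\left\{\frac{u_P(\omega')}{u_P(\omega)},\frac{u_Q(\omega')}{u_Q(\omega)}\right\}\right)^{-1}\ge\frac{\min\{u_P(\omega),u_Q(\omega)\}}M .$$

Since $\Delta\le M$ and $Z\le M$, the runs disagree with probability at most $\Delta/M\le\Delta+|1-Z|$. If either population is empty, the last expression is at least one, so it remains a valid bound. Taking expectations gives the claimed inequality with additive term $4\delta$.

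For a set $S$ of words, the conditional probability that $X_P\in S$ is within $|1-Z|$ of $\sum u_P\mathbf 1_S$. By Lemma 6(b), the law of $X_P$ is within $4\delta$ of $P$. Replace $\delta$ by $\delta/4$, and use Lemma 6(c) for the cost. □

To make the cost in Theorem 1 quasi-polynomial in $1/\varepsilon$, we need exponential tail bounds. For $x$ in both supports, define

$$D_v=\ln\frac{Q(x_v\mid x_{<v})}{P(x_v\mid x_{<v})},\qquad V(x)=\sum_vD_v^2 .$$

Given $\lambda\ge1$, call $x$ *regular* if $V(x)\le36\ell\lambda^2$.

**Lemma 8** *The sum of $\sqrt{P(x)Q(x)}$ over irregular words is at most $e^{1-\lambda}$.*

*Proof.* Let $G_j=\sum_{v\text{ on level }j}\ln\cosh(D_v/2)$. Summing over the common support, from the last block to the first,

$$\sum_x\sqrt{P(x)Q(x)}\,e^{G_j}=\sum_x\prod_{v\text{ on level }j}\frac{P(x_v\mid x_{<v})+Q(x_v\mid x_{<v})}2\le1 .$$

Since $\ln\cosh t\ge\min\{t^2,|t|\}/3$, level $j$ contributes at most $12G_j+36G_j^2\le36(G_j+1)^2$ to $V$. The function $e^{\sqrt t}$ is increasing, and it is convex for $t\ge1$. Hence

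$$\exp\sqrt{V/(36\ell)}\le\frac1\ell\sum_je^{G_j+1}.$$

The sum of the left side against $\sqrt{PQ}$ is therefore at most $e$. Markov's inequality finishes the proof. □

**Lemma 9** *Let $x$ be regular and $\sigma^2\ge1800\ell\lambda^3$. Under $\widehat P$ conditioned on $x$, with probability at least $1-3e^{-\lambda}$,*

$$\frac{W_Q}{W_P}\ge e^{-1/2}\,\frac{Q(x)}{P(x)} .$$

*Proof.* Put $g_v=\xi_v^P/\sigma$ and $b_v=\sigma^{-1}\ln(a_v^Q/a_v^P)$. By (3), the $g_v$ are independent standard normals. Each $b_v$ is determined by earlier steps. Since $\xi_v^Q=\xi_v^P+\sigma b_v$, equation (2) gives

$$\sigma b_v=D_v-\sum_{u\subsetneq v}\Big(g_ub_u+\frac{b_u^2}2\Big),\qquad
\ln\frac{W_Q}{W_P}=\ln\frac{Q(x)}{P(x)}-\sum_u\Big(g_ub_u+\frac{b_u^2}2\Big).\tag{7}$$

Let $r=1/(16\lambda)$. Set $\bar b_{v_t}=b_{v_t}$ if $\sum_{i\le t}b_{v_i}^2\le r$, and $\bar b_{v_t}=0$ otherwise. These coefficients are also determined by earlier steps, and $\sum_v\bar b_v^2\le r$. Define

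$$M_v=\sum_{u\subsetneq v}g_u\bar b_u,\qquad S_v=\sum_{u\subsetneq v}\bar b_u^2 .$$

We first bound $\sum_vM_v^2$. Fix a level, so that $\sum_vS_v\le r$ over its blocks. Take fresh independent standard normals $\chi_v$, and put $c=1/(8r)$. By Cauchy–Schwarz,

$$\mathbb Ee^{\frac c2\sum M_v^2}=\mathbb Ee^{\sqrt c\sum\chi_vM_v}\le\Big(\mathbb Ee^{2\sqrt c\sum\chi_vM_v-2c\sum\chi_v^2S_v}\Big)^{1/2}\Big(\mathbb Ee^{2c\sum\chi_v^2S_v}\Big)^{1/2}.$$

Given the $\chi_v$, the first expectation on the right is the mean of an exponential martingale, and equals one. Given the $g_u$, the second is

$$\prod_v(1-4cS_v)^{-1/2}\le(1-4cr)^{-1/2}=\sqrt2 .$$

Convexity across the $\ell$ levels now gives $\mathbb E\exp\big(\sum_vM_v^2/(16r\ell)\big)\le2$, with the sum over all blocks. Except with probability $2e^{-\lambda}$, we therefore have $\sum_vM_v^2\le16r\ell\lambda=\ell$.

On this event, suppose $t$ is the first step with $\sum_{i\le t}b_{v_i}^2>r$. Then $b=\bar b$ on every proper sub-block of $v_1,\dots,v_t$. For those blocks, (7) reads $\sigma b_v=D_v-M_v-S_v/2$. Thus

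$$\sigma^2r<3V(x)+3\sum_vM_v^2+\frac34\sum_vS_v^2\le108\ell\lambda^2+3\ell+\frac34\ell r^2\le112\ell\lambda^2 .$$

This contradicts $\sigma^2r\ge112.5\ell\lambda^2$. Hence $b=\bar b$ at every step.

Finally, the exponential martingale bound gives $\sum_ug_u\bar b_u\le\sqrt{2r\lambda}=1/\sqrt8$, except with probability $e^{-\lambda}$. The last sum in (7) is then at most $1/\sqrt8+1/32<1/2$. □

**Proof of Theorem 1.** Take $\delta=\varepsilon^2/40\le1/160$, $\lambda=\ln(1/\delta)$ and $\sigma^2=1800\ell\lambda^3$. Let $P,Q$ be the sources defined by the counters of $A,B$.

With $\zeta=\delta/(6k)$, each next-symbol probability is within a factor $e^{\pm2\zeta}$ of that for the uniform distribution. Therefore

$$\nu_AP(x)\in[1-\delta,1+\delta]\quad\text{for all }x\in A,\tag{8}$$

and $P$ vanishes outside $A$. Summing gives $\nu_A\in(1\pm\delta)|A|$. The same holds for $B$.

Property 1 follows from (4) and (5), and property 2 from Lemma 6(c). For a deterministic automaton, dynamic programming gives exact counts and a source of width $m$. The block version then has the stated cost.

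Given the weights, (5) shows that $X_s$ is Poisson with mean $sI$, where

$$I=\sum_\omega\min\{\nu_Au_P(\omega),\,2\nu_Bu_Q(\omega)\}.$$

Let $Y=\nu_A\sum_\omega u_P(\omega)\mathbf 1[x(\omega)\in B]$, so that $I\le Y$. By Lemma 6(b) and (8),

$$\mathbb E\big|Y-|A\cap B|\big|\le2\delta\nu_A+\delta|A| .$$

A token contributes equally to $I$ and $Y$ if it is typical for $Q$ and satisfies $\nu_AW_P\le2\nu_BW_Q$. The conclusion of Lemma 9 implies this inequality, because $e^{-1/2}(1-\delta)/(1+\delta)>1/2$. By (4), $\mathbb E(Y-I)$ is thus at most the sum of three terms.

- Irregular words in $A\cap B$ contribute at most $(1+\delta)\,e\delta\sqrt{\nu_A\nu_B}/(1-\delta)$, by Lemma 8 and (8).
- Regular words with labels violating the conclusion of Lemma 9 contribute at most $3\delta(1+\delta)|A\cap B|$.
- Labelled words that satisfy $\nu_AW_P\le2\nu_BW_Q$ but are atypical for $Q$ contribute at most $2\delta\nu_B$, by Lemma 6(a).

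Adding these bounds gives

$$\mathbb E\big|I-|A\cap B|\big|\le11\delta\max\{|A|,|B|\}.$$

Also $\mathbb EI\le\min\{\nu_A,2\nu_B\}$, so the same expectation is at most $3.1\min\{|A|,|B|\}$. The geometric mean of the two bounds is at most $\varepsilon\sqrt{|A||B|}$. □

**Proof of Corollary 2.** (a) We have

$$\mathbb E|X_s/s-I|\le\sqrt{\mathbb EI/s}\le\varepsilon\sqrt{2\nu_A\nu_B}\le2\varepsilon\sqrt{|A||B|}.$$

Add the error in Theorem 1. To estimate a measure, clip $X_s/s$ to $[0,\min\{\nu_A,\nu_B\}]$ and substitute it into the formula along with $\nu_A,\nu_B$. Each of the four measures is $O(1)$-Lipschitz in $|A\cap B|/\sqrt{|A||B|}$ and in the logarithms of the set sizes.

(b) By Markov's inequality, $I\in(1\pm\varepsilon_0/4)|A\cap B|$ except with probability $\beta/2$. On that event, $X_s\in(1\pm\varepsilon_0/2)sI$ except with probability $2e^{-\varepsilon_0^2s|A\cap B|/16}\le\beta/2$. The combined relative error is below $\varepsilon_0$. □

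**Proof of Corollary 3.** Arenas et al. [9] approximate the number of length-$k$ words accepted by a nondeterministic automaton of size $m$ within $e^{\pm\zeta}$, with probability at least $3/4$, in time $\mathrm{poly}(m,k,1/\zeta)$. A prefix count is such an instance, with the vertices reached by the prefix as initial states.

Decide zero counts exactly by reachability, raise the other answers to at least one, and cache all answers. Any resulting table defines a source, so the expected number of calls is at most $\Gamma$. Use medians to make each call fail with probability at most $\beta/\Gamma$. With probability at least $1-\beta$ no call fails, and the run agrees with a run on the table whose wrong entries have been corrected. The extra factors $\mathrm{poly}(k/\varepsilon)$ and $\log\Gamma$ are absorbed in the stated bound. □

**Proof of Corollary 5.** For a real number $y$ with fractional part $f$, define $p_y$ on $\mathbb Z/4\mathbb Z$ by giving mass $\cos^2(\pi f/2)$ to $\lfloor y\rfloor$ and mass $\sin^2(\pi f/2)$ to $\lfloor y\rfloor+1$. The unit vector $\sqrt{p_y}$ moves continuously with speed $\pi/2$. For vectors $y,y'$, the corresponding product sources therefore satisfy $H^2\le\pi^2\|y-y'\|_2^2/8$.

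Apply Theorem 4 with width one and $\sigma^2=\ell$. The expected cost is $\mathrm{poly}(k/\delta)$, and the outputs disagree with probability at most $7H+\delta\le8\|y-y'\|_2+\delta$. Decode each residue as the integer within distance less than one of its coordinate. If $\|y-y'\|_\infty\le1$, equal residues decode to equal integers. Otherwise the bound is trivial. □

## Discussions

### Conclusions

A coordinated sample of a *k*-mer set can be built from approximate prefix counts, in quasi-polynomial time and without listing the set. Sequence graphs can therefore be sketched once and compared many times, with the scale factors already recommended for explicit samples, up to a constant.

### Further improvements

The results are asymptotic, and we have not implemented the algorithm. With the present constants, enumeration is faster at customary values such as $k=21$ or $31$. Unlike FracMinHash, our sketches do not merge exactly under union, and they cannot be compared with existing FracMinHash databases.

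We have not obtained polynomial time for general graphs. The exponent $\log^{3/2}k$ is the maximum deviation of dyadic Gaussian noise, as in private continual counting. We do not know whether it is necessary for algorithms that use only prefix counts.
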